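# A Rate-Optimal Nonparametric 2SLS Estimator When Instruments Identify Different Effect Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** When instruments move different subpopulations along different dose–response curves, the moment condition of nonparametric instrumental variables regression generally has no solution. Series two-stage least squares (2SLS) then targets a weighted average of the curves. Lee (2018) showed that such a failure adds a term to the variance of 2SLS. In the nonparametric problem this term dominates: conventional intervals have limiting coverage zero, and 2SLS can be inconsistent. I show that the term can be removed without changing the estimand, by partialling coarse instruments out of the fitted values of fine regressors. If the first stage is regular enough, the resulting estimator attains the constant-effects minimax rate, with data-driven tuning. When undersmoothed, it is equivalent to an infeasible 2SLS that knows the violation of the moment condition, and its conventional standard errors give valid intervals. A matching lower bound gives the exact first-stage regularity at which the constant-effects rate becomes attainable.

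## 1 Introduction

Imbens and Angrist (1994) showed that, when treatment effects vary across individuals, each instrument identifies its own local average treatment effect (LATE) and 2SLS averages them. Lee (2018) drew the consequence for inference. If the LATEs differ, the residual $e_i$ at the 2SLS estimand has a nonzero projection $m_i$ on the instruments, and the model is misspecified in the sense of Hall and Inoue (2003). Let $X_i$ be the regressors, $\tilde X_i$ their population fitted values, and $H=E[\tilde X_i\tilde X_i']$. Lee's influence function can be written as

$$H^{-1}\tilde X_i(e_i-m_i)+H^{-1}X_im_i .\tag{1.1}$$

Under constant effects only the first term is present. With a fixed number of regressors the second term is unavoidable. The estimand is a smooth function of population moments, so (1.1) is its efficient influence function when the distribution is unrestricted.

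Now let the treatment be continuous, with potential outcomes $Y_i(x)$, and let the object of interest be a curve. The standard estimator is 2SLS with a growing number of endogenous regressors (Newey and Powell, 2003; Blundell, Chen, and Kristensen, 2007). Suppose the curve has $s$ derivatives and the first stage smooths by $a$ derivatives. If the moment condition holds, the minimax rate is $n^{-s/(2s+2a+1)}$ (Hall and Horowitz, 2005; Chen and Reiss, 2011), and conventional standard errors are valid (Chen and Pouzo, 2015; Chen and Christensen, 2018). If it fails, the two terms of (1.1) scale like $H^{-1/2}$ and $H^{-1}$. The smallest eigenvalue of $H$ tends to zero, so the second term takes over.

This paper asks whether that cost has to be paid. The answer depends on an index $p>s$ of the regularity of the first stage. I show that the minimax rate for the 2SLS estimand is

$$R_n=n^{-s/(2s+2a+1)}+n^{-p/(2p+4a+1)} .\tag{1.2}$$

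Thus the constant-effects rate survives if and only if

$$p\ \ge\ s\,\frac{4a+1}{2a+1}.\tag{1.3}$$

The threshold is below $2s$, and the additive first stages of Section 3 are regular of every order. The variance of 2SLS is inflated however large $p$ is. The rate (1.2) is attained by a modification that I call graded 2SLS. When (1.3) is strict, the modification removes the second term of (1.1) asymptotically and leaves the first unchanged. It therefore loses nothing, to first order, if effects happen to be constant.

Three papers are closest. Ai and Chen (2007) and Shen et al. (2026) study least-squares solutions of misspecified conditional moment restrictions, and give convergence rates and root-$n$ inference for sufficiently smooth functionals. They account for the second term of (1.1), whereas I remove it, and the value of the curve at a point is not such a functional. Deaner (2019) studies the sensitivity of nonparametric IV to invalid instruments, with the structural function as the target. Other work following Lee (2018), such as Yap (2025) and Vestre (2026), concerns a scalar coefficient with many or weak instruments.

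Section 2 states the model and the results. Section 3 gives causal models that satisfy the assumptions. Section 4 compares the variances numerically, and Section 5 concludes. All proofs are in the appendix.

## 2 Moment condition for series 2SLS

Let $(Y_i,D_i,Z_i)_{i=1}^n$ be iid, with treatment $D_i\in[0,1]$. Define the reduced form $r=E[Y|Z]$ and the first stage $Th=E[h(D)|Z]$, viewed as an operator on $L^2[0,1]$ with adjoint $T^*$. If $Y(x)=g(x)+U$ and $E[U|Z]=0$, then $r=Tg$. In general this equation has no solution. The 2SLS estimand and its residual are

$$g=\arg\min_h\|r-Th\|,\qquad m=r-Tg,\qquad\text{so that } T^*m=0 .$$

The moment condition is misspecified if $m\neq0$. Throughout, $\|\cdot\|$ is the $L^2[0,1]$ norm for curves and the $L^2(P)$ norm for random variables.

The regressors come from the basis $\phi_1=1$, $\phi_{2i}(x)=\sqrt2\cos2\pi ix$, $\phi_{2i+1}(x)=\sqrt2\sin2\pi ix$. *Level* $l\ge0$ consists of the indices $2^l\le j<2^{l+1}$, over which $\phi_j(x)^2$ sums to $2^l$. Let $h_l$ be the level-$l$ component of $h$.

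The instruments are given nested finite-dimensional spaces $B_0\subset B_1\subset\cdots$ of functions of $Z$. Their closed span is assumed to contain $r$ and the range of $T$. Let $\Pi_k$ be the population projection on $B_k$, with $\Pi_k=0$ for $k<0$, and let $f_k=(\Pi_k-\Pi_{k-1})f$. Smoothness is measured by

$$|h|_u^2=\sum_l4^{lu}\|h_l\|^2,\qquad \|f\|_u^2=\sum_k4^{ku}\|f_k\|^2 .$$

The first norm defines the periodic Sobolev space $\mathcal H^u$. Fix $a>0$ and $1\le d<s<p$.

**Assumption 1.** Each $B_k$ has an orthonormal basis $b^k$ with $\sup_z|b^k(z)|^2\le C2^{kd}$. The density of $D$ is at most $C$, and $E[Y^4|Z]\le C$.

**Assumption 2.**

(i) $\|r\|_{s+a}\le C$.

(ii) $\|Th\|_u\le C|h|_{u-a}$ for all $h$ and all $|u|\le p+a$.

(iii) For $0\le u\le s+a$, the operator $A=T^*T$ is a bijection from $\mathcal H^{u-a}$ to $\mathcal H^{u+a}$ whose inverse has norm at most $C$.

**Assumption 3.** There are $c>0$ and a nondegenerate law $\nu$ with bounded support such that the conditional law of $(Y,D)$ given $Z$ is at least $c\,\nu(dy)\,dx$.

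Let $\mathcal P(C)$ be the set of distributions satisfying Assumptions 1 and 2. The law of $Z$ is unknown, and $m$ need not be small. The constant $d$ is the dimension of $Z$ for a tensor-product basis, and $d=1$ for an additive basis. Assumption 3 is a nondegeneracy condition that allows discrete outcomes.

At $u=0$, parts (ii) and (iii) of Assumption 2 give the usual link condition $\|Th\|\asymp|h|_{-a}$. At $u=\pm(s+a)$ they ensure that $g=A^{-1}T^*r$ exists and that $|g|_s$ and $\|m\|_{s+a}$ are bounded. Taking $u=\pm(p+a)$ shows the role of $p$:

$$\|(Th_l)_k\|\le C\,2^{-la}\,2^{-(p+a)|k-l|}\|h_l\| .\tag{2.1}$$

A regressor is predicted mainly by instruments of similar resolution, and $p$ measures how quickly the other first-stage coefficients decay.

Choose $L\ge2$, and put $J=2^L$, $M=\lceil\log_2L\rceil$ and $K=L+M$. Let $\phi(x)$ stack the $2J-1$ basis functions of levels $0,\dots,L$, and let $\mathbf X$ have rows $X_i'=\phi(D_i)'$. Let $\hat\Pi_k$ be the sample least-squares projection on $B_k$, with $\hat\Pi_k=0$ for $k<0$. Given integers $k_0,\dots,k_L$, form $\hat{\mathbf X}$ by applying $\hat\Pi_K-\hat\Pi_{k_l}$ to each level-$l$ column of $\mathbf X$. Set

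$$\hat g(x)=\phi(x)'(\hat{\mathbf X}'\mathbf X)^{-1}\hat{\mathbf X}'\mathbf Y ,\tag{2.2}$$

with $\hat g=0$ if the matrix is singular. Series 2SLS is the case $k_l=-1$ for all $l$.

Let $\hat H=\hat{\mathbf X}'\mathbf X/n$, $\hat q_i=\phi(x)'\hat H^{-1}\hat X_i$, $\hat e_i=Y_i-\hat g(D_i)$ and $\hat m=\hat\Pi_K\hat e$. Define

$$\hat\sigma_C^2=\frac1n\sum_i\hat q_i^2\hat e_i^2,\qquad \hat\sigma^2=\frac1n\sum_i\hat q_i^2(\hat e_i-\hat m_i)^2,$$

$$\hat\sigma_{MR}^2=\frac1n\sum_i\big\{\hat q_i(\hat e_i-\hat m_i)+\phi(x)'\hat H^{-1}X_i\hat m_i\big\}^2 .$$

The first is the conventional heteroskedasticity-robust estimator, and the second recenters its residuals. For 2SLS, the third is the multiple-LATEs-robust estimator of Lee (2018). The distributional results use the growth condition

$$J\to\infty,\qquad J^{2a+2d+2}=O(n).\tag{2.3}$$

The first proposition describes the problem to be solved.

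**Proposition 1.** *Fix a distribution satisfying Assumptions 1–3 with $m\ne0$. Let $\hat g$ be series 2SLS and let (2.3) hold. For every $x$ there are nonrandom $\bar g(x)\to g(x)$ and $\sigma_n\asymp J^{2a+1/2}$ such that*

$$\frac{\sqrt n\{\hat g(x)-\bar g(x)\}}{\sigma_n}\xrightarrow{d}N(0,1),\qquad \frac{\hat\sigma_{MR}}{\sigma_n}\xrightarrow{p}1,\qquad \frac{\hat\sigma_C}{\sigma_n}\xrightarrow{p}0 .$$

*The probability that the conventional interval covers any given nonrandom sequence tends to zero.*

Lee's standard error remains correct, but it is of order $J^a$ times the constant-effects standard error. Take the usual choice $J\asymp n^{1/(2s+2a+1)}$, which satisfies (2.3) if $s\ge d+1/2$. Then $\sigma_n/\sqrt n\asymp J^{a-s}$, so 2SLS is inconsistent at every point if $a\ge s$.

The damage comes from sample covariances between fine regressors and the coarse part of $m$. By (2.1), the corresponding population covariances are nearly zero, yet 2SLS estimates them and multiplies the errors by $H^{-1}$. Setting them to zero introduces a bias, which is also multiplied by $H^{-1}$. The following schedule balances the two errors.

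**Definition 1.** *Graded 2SLS* with slope $\gamma>1$ is the estimator (2.2) with

$$k_l=\min\{\lfloor L-\gamma(L-l)\rfloor,\ l-M\}.$$

The $j$th estimating equation is a normal equation of a 2SLS regression that treats $B_{k_l}$ as included controls. With $\gamma=2$, the instruments partialled out for regressor $j$ are roughly those of frequency below $j^2/J$.

**Proposition 2.** *Let $R_n$ be as in (1.2).*

*(a) Graded 2SLS with $\gamma=p/(p-s)$ and $J\asymp R_n^{-1/s}$ satisfies $\|\hat g-g\|=O_p(R_n)$ uniformly over $\mathcal P(C)$.*

*(b) Let $P\in\mathcal P(C)$ satisfy Assumption 3 and have $m\neq0$. For some $c'>0$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde g}\ \sup_{P'\in\mathcal P(2C)}P'\big(\|\tilde g-g(P')\|\ge c'R_n\big)>0,$$

*where the infimum is over all estimators. The supremum can be restricted to distributions with $\|dP'/dP-1\|_\infty\to0$.*

The lower bound holds near every nondegenerate misspecified distribution in the class, so the threshold (1.3) is not an artifact of a special design. Above the threshold, heterogeneity does not affect even the first-order behavior of the estimator. Let $\hat g^{\,o}$ be series 2SLS, with the same $L$, applied to the infeasible outcome $Y-m(Z)$. For that outcome the moment condition holds exactly at $g$.

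**Proposition 3.** *Let $\hat g$ be graded 2SLS with*

$$\frac p{p-s}\le\gamma<2+\frac1{2a}.\tag{2.4}$$

*Suppose (2.3) holds and $n=o(J^{2s+2a})$. Along any sequence of distributions satisfying Assumptions 1–3 with fixed $C,c,\nu$, and for every $x$:*

*(a) $\sqrt n\{\hat g(x)-g(x)\}/\hat\sigma\xrightarrow{d}N(0,1)$, and $\hat\sigma\asymp J^{a+1/2}$ with probability tending to one.*

*(b) $\sqrt n\{\hat g(x)-\hat g^{\,o}(x)\}/\hat\sigma\xrightarrow{p}0$.*

*(c) $\hat\sigma_C\ge\{1-o_p(1)\}\hat\sigma$, so the conventional interval has at least its nominal coverage in the limit.*

A slope satisfying (2.4) exists exactly when (1.3) is strict. The two conditions on $J$ are compatible when $s>d+1$. If $m=0$, part (b) says that graded and ordinary 2SLS are asymptotically equivalent. No over-identification pretest is needed to choose between them.

The slope $\gamma=2$ satisfies (2.4) for every $a$ whenever $p\ge2s$. This leaves only $L$ to be chosen, which can be done by the method of Lepski (1991). Write $\hat g^{(L)}$ for graded 2SLS with $\gamma=2$, and let $\hat S_L^2=n^{-1}\int_0^1\hat\sigma^2(x)dx$, with $\hat S_L=\infty$ if $\hat H$ is singular. Let $L_-=\lceil\log\log n\rceil$, and let $L_+$ be the first $L\ge L_-$ with $\hat S_L>2^{-L(d+1/2)}$. Let $\hat L$ be the smallest $L\in[L_-,L_+]$ such that

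$$\|\hat g^{(L)}-\hat g^{(L')}\|\le3(\hat S_L+\hat S_{L'})\quad\text{for all }L<L'\le L_+ .$$

**Proposition 4.** *If $p\ge2s$ and $s>d+1/2$, then $\|\hat g^{(\hat L)}-g\|=O_p(n^{-s/(2s+2a+1)})$, uniformly over distributions satisfying Assumptions 1–3 with fixed $C,c,\nu$.*

This estimator uses no knowledge of $s$, $a$, $p$ or the amount of heterogeneity.

**Remark 1 (Related ideas).** That a nonzero residual brings the squared condition number into least squares is classical (Golub and Wilkinson, 1966). Level-dependent deletion of matrix entries is used to speed up wavelet Galerkin methods (Dahmen, Harbrecht, and Schneider, 2006). Hoffmann and Reiss (2008) threshold a noisy operator in inverse problems that have an exact solution. Here deletion serves to stop the interaction between first-stage noise and the residual of an equation with no solution.

**Remark 2 (Invalid instruments).** The assumptions concern only the observed distribution. The propositions therefore also apply when $m\ne0$ because an exclusion restriction fails. In that case $g$ need not have a causal meaning.

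## 3 Weighted Averages of Effect Curves

Let $Z^1,\dots,Z^G$ be independent uniform instruments. An individual has unobserved type $\omega\in\{1,\dots,G\}$ with probability $\pi_\omega>0$, and

$$D=Z^\omega+V\pmod 1,\qquad Y(x)=g^\omega(x)+U .$$

Here $g^\omega\in\mathcal H^s$, $E[U]=0$, $E[U^4]<\infty$, and $(\omega,U,V)$ is independent of $Z$. Dependence between $U$ and $V$ makes the treatment endogenous. Every instrument is randomly assigned and excluded, and type $\omega$ forms the compliers of $Z^\omega$.

Suppose $V$ given $\omega$ is symmetric, so that $E[\phi_j(z+V)|\omega]=\lambda_{\omega j}\phi_j(z)$, and suppose $\max_\omega|\lambda_{\omega j}|\asymp j^{-a}$. For $j\ge2$,

$$T\phi_j=\sum_\omega\pi_\omega\lambda_{\omega j}\phi_j(Z^\omega),\qquad A\phi_j=A_j\phi_j,\qquad A_j=\sum_\omega\pi_\omega^2\lambda_{\omega j}^2,$$

and $A_1=1$. Let $B_k$ be spanned by the $\phi_j(Z^\omega)$ with $j<2^{k+1}$. Then $T$ preserves levels, so Assumptions 1 and 2 hold with $d=1$ and every $p$. Assumption 3 holds if, for some type, $(U,V)$ has a density bounded below on compact sets. Solving the normal equations gives

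$$\langle g,\phi_j\rangle=\sum_\omega\xi_{\omega j}\langle g^\omega,\phi_j\rangle,\qquad \xi_{\omega j}=\frac{\pi_\omega^2\lambda_{\omega j}^2}{A_j},\qquad j\ge2,$$

and $\langle g,1\rangle=\sum_\omega\pi_\omega\langle g^\omega,1\rangle$. At each frequency the estimand is a convex average of complier curves, weighted by instrument strength. This is the counterpart of the weighted average of LATEs.

If the types have equal shares and the same law of $V$, then $g(x)=E[Y(x)]$, and $m\ne0$ unless the curves are parallel. In that case the target is the population dose–response curve and all instruments are valid, but Proposition 1 applies to any departure from parallel curves.

The assumptions do not require a diagonal first stage. Let the independent instruments have smooth positive densities on the circle, and let $D=\tau_\omega(Z^\omega)+V$, with $\tau_\omega$ a smooth diffeomorphism and the law of $V$ common to all types. Let $\mathcal K$ be convolution with that law, an isomorphism from $\mathcal H^{u-a}$ to $\mathcal H^u$. Smooth changes of variables and smooth multipliers are bounded on all Sobolev spaces, which gives Assumption 2(ii) for every $p$. Moreover $A=\mathcal K^*\mathcal M\mathcal K$, where $\mathcal M$ is injective and equals a smooth positive multiplier plus a finite-rank operator with smooth range. The Fredholm alternative gives Assumption 2(iii). In this more general model the weights on the complier curves are operators, and I do not claim that they are positive.

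## 4 Numerical illustration

Take the first model of Section 3 with two equally likely types and $\lambda_{\omega j}=1/(1+\lfloor j/2\rfloor^2)$. This is a wrapped Laplace error, with $a=2$. Let both curves lie in the span of $\phi_1,\phi_2,\phi_3$, so that $m\in B_1$.

Consider the two parts of the influence function in Lemma 2 below. The variance of the conventional part, integrated over $x$, is $\sum_jA_j^{-1}$ times a weighted average of the residual variance. That of the heterogeneity part is $\|m\|^2\sum_jA_j^{-2}$. The latter sum runs over all regressors for 2SLS, and only over levels with $k_l\le0$ for graded 2SLS. Table 1 reports the ratio of the two sums.

| Regressors | 2SLS | Graded 2SLS, $\gamma=2$ |
|---:|---:|---:|
| 7 | 165 | 0.25 |
| 15 | 3,496 | 4.29 |
| 31 | 64,040 | 0.12 |

*Table 1: Heterogeneity variance relative to conventional variance, per unit of $\|m\|^2$ over the residual variance. The entries are calculated from the formulas, not simulated.*

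Suppose $\|m\|^2$ is 0.1% of the residual variance. With 15 regressors, the heterogeneity part is 3.5 times the conventional part for 2SLS, and 0.4% of it for graded 2SLS.

## 5 Conclusion

When instruments identify different effect curves, the variance term found by Lee (2018) becomes the leading term for series 2SLS. Grading the first stage eliminates it while keeping the estimand. The constant-effects rate is recovered exactly when (1.3) holds, and above that threshold the constant-effects limit distribution is recovered as well. The results cover polynomial ill-posedness and pointwise intervals with deterministic undersmoothing. Exponential ill-posedness and data-driven confidence bands are not treated.

## Appendix

## A Proofs of Propositions

Constants in $\lesssim$ and $O_p$ depend only on $\gamma$ and the constants in the assumptions, except in Propositions 1 and 2(b), where $P$ is fixed. I take $L$ large. Put

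$$t=s+a,\quad t_1=t-d/2>a,\quad N=2^{Kd}\asymp(JL)^d,\quad \delta=N/\sqrt n,\quad J_0=J^{1-1/\gamma},\quad k^+=\max(k,0).$$

Let $\mathbb P_n$ be the sample mean and $\|\cdot\|_n$ the sample norm. Let $\Psi$ be the span of the regressors, identified with coefficient vectors, and let $h^L$ be the projection of $h$ on $\Psi$. For $h\in\Psi$ and $f\in B_k$,

$$\|h\|_\infty\lesssim J^{1/2}\|h\|\le J^{a+1/2}|h|_{-a},\qquad \|f\|_\infty\lesssim2^{kd/2}\|f\| .\tag{A.1}$$

By duality, Assumption 2(ii) gives $|T^*f|_{u+a}\lesssim\|f\|_u$ for $|u|\le p+a$. In particular $|h|_{-a}\lesssim|Ah|_a\lesssim\|Th\|$.

For either estimator, define on $\Psi$

$$\Gamma h=\sum_{l\le L}(\Pi_K-\Pi_{k_l})Th_l,\qquad H=\Gamma^*T,\qquad A_Lh=(Ah)^L .$$

Let $\bar g=H^{-1}\Gamma^*r$, $e=Y-\bar g(D)$, $\bar m=\Pi_Ke$, $\mu_l=(\Pi_K-\Pi_{k_l})e$ and $\varrho_l=\|\mu_l\|_\infty$.

**Lemma 1.**

*(a) For $h,f\in\Psi$ and $0\le u\le t$,*

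$$\|(T-\Gamma)h\|+|(H-A_L)h|_a=o(1)|h|_{-a},\qquad |H^{-1}f|_{u-a}\lesssim|f|_{u+a}.$$

*(b) $\|\bar g\|_\infty+\|\bar m\|_\infty\lesssim1$, $\ \varrho_l\lesssim2^{-t_1k_l^+}$, and $\|E[e|Z]-\bar m\|_\infty\to0$.*

*(c) For 2SLS, and for graded 2SLS with $\gamma\ge p/(p-s)$,*

$$\|\bar g-g\|\lesssim J^{-s},\qquad \|\bar g-g\|_\infty\lesssim J^{1/2-s},\qquad \|\bar m-m\|_\infty\to0 .$$

*For 2SLS, also $|\bar g-g|_{-a}\lesssim J^{-t}$.*

*(d) For graded 2SLS there is $\eta>0$ such that*

$$\sum_l2^{l(2a+1/2)}\varrho_l\lesssim J_0^{2a+1/2}+J^{a+1/2-\eta},\qquad \max_l2^{2la-ak_l^+}\lesssim J_0^{2a}+(JL)^a .$$

*Proof.* (a) The operator $\Xi=T-\Gamma$ on $\Psi$ contains only blocks with $|k-l|\ge M$. By (2.1),

$$2^{l(u+a)}\|(\Xi^*f)_l\|\lesssim\sum_{k:|k-l|\ge M}2^{-(p+a-u)|k-l|}\,2^{ku}\|f_k\| .$$

Young's convolution inequality gives

$$|\Xi^*f|_{u+a}\lesssim2^{-M(p-s)}\|f\|_u,\qquad 0\le u\le t.\tag{A.2}$$

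Since $H=A_L-\Xi^*T$, the case $u=0$ and its adjoint prove the first claim.

For $f\in\Psi$, put $h=A^{-1}f$ and $\tilde h=A_L^{-1}f$. Then $T\tilde h$ is the orthogonal projection of $Th$ on $T\Psi$, so

$$|\tilde h-h^L|_{-a}\lesssim\|T(\tilde h-h^L)\|\le\|T(h-h^L)\|\lesssim J^{-u}|h|_{u-a}.$$

On $\Psi$ we have $|\cdot|_{u-a}\le J^u|\cdot|_{-a}$. Hence $|\tilde h|_{u-a}\lesssim|h|_{u-a}\lesssim|f|_{u+a}$. By (A.2) and a Neumann series, the same bound holds for $H^{-1}$.

(b) By (a) and (A.2) with $u=t$, $|\bar g|_s\lesssim|\Gamma^*r|_{t+a}\lesssim1$. Thus $E[e|Z]=r-T\bar g$ has bounded $\|\cdot\|_t$ norm. By (A.1), its level-$k$ component has supremum norm $O(2^{-t_1k})$. Likewise $\|\bar g_l\|_\infty\lesssim2^{l(1/2-s)}$. Summing over levels proves the claims.

(c) Since $T^*m=0$,

$$H(\bar g-g^L)=\Gamma^*T(g-g^L)-\big(T^*(I-\Pi_K)m\big)^L-\sum_{l\le L}(T^*\Pi_{k_l}m)_l .$$

The first two terms are $O(J^{-t})$ in $|\cdot|_a$, and hence $O(J^{-s})$ in $|\cdot|_{2a}$. The third is zero for 2SLS, in which case (a) with $u=0$ gives the bound on $|\bar g-g|_{-a}$.

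For graded 2SLS put $\alpha_k=2^{kt}\|m_k\|$, so that $\sum\alpha_k^2\lesssim1$. By (2.1),

$$2^{2la}\|(T^*\Pi_{k_l}m)_l\|\lesssim2^{-lp+k_l(p-s)}\sum_{0\le k\le k_l}2^{-(k_l-k)(p-s)}\alpha_k .$$

The leading factor is at most $J^{-s}$, because

$$-lp+k_l(p-s)\le-Ls+(L-l)\{p-\gamma(p-s)\}\le-Ls .$$

The integers $k_l$ are strictly increasing, so by Young's inequality the sums over $k$ are square summable in $l$, with a bounded total. The third term is therefore $O(J^{-s})$ in $|\cdot|_{2a}$.

Now (a) with $u=a$ gives $\|\bar g-g^L\|\lesssim J^{-s}$. The bounds on $\bar g-g$ follow from (A.1) and $|g|_s\lesssim1$. Finally, $\|E[e|Z]-m\|_\infty\le\|\bar g-g\|_\infty$, and (b) applies.

(d) Let $L_0=L(1-1/\gamma)$, so that $L-\gamma(L-l)=\gamma(l-L_0)$. For fixed $\beta>0$,

$$2^{-\beta k_l^+}\lesssim2^{-\beta\gamma(l-L_0)^+}+2^{-\beta(l-M)} .\tag{A.3}$$

Take $\beta=t_1$, multiply by $2^{l(2a+1/2)}$, and sum. The second term contributes $O(J^{a+1/2-\eta})$, since $t_1>a$ and $2^M\asymp L$. The first contributes $O(J_0^{2a+1/2})$ over $l\le L_0$. Over $l>L_0$ it is a geometric progression. If its ratio is below one, the sum is again $O(J_0^{2a+1/2})$. Otherwise the sum is at most $L$ times the last term, $J^{2a+1/2-t_1}$.

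For the maximum take $\beta=a$. The exponent $2la-a\gamma(l-L_0)^+$ is largest at $l=L_0$ or $l=L$, where it equals $2aL_0$ or $aL$. The second term of (A.3) contributes $O((JL)^a)$. ∎

For $h\in\Psi$ define $\psi(h)=\psi_C(h)+\psi_H(h)$, with conventional and heterogeneity parts

$$\psi_C(h)=(\Gamma h)(e-\bar m),\qquad \psi_H(h)=\sum_l\{h_l(D)-\Pi_{k_l}Th_l\}\mu_l .$$

Both have mean zero, because $e-\bar m\perp B_K$ and $E\psi_H(h)=E[(\Gamma h)e]=0$. I also write $\psi$ for the element of $\Psi$ with coordinates $\psi(\phi_j)$. For $u\in\{0,a\}$ let

$$\varepsilon_u=L\delta\Big(J^a+\max_l2^{l(a+u)-uk_l^+}\Big),\qquad W_u=n^{-1/2}\Big(J^{u+1/2}+\sum_l2^{l(u+a+1/2)}\varrho_l\Big).$$

**Lemma 2.** *Let $u\in\{0,a\}$ and $\varepsilon_u\to0$. Then $\hat H-H$ has norm $O_p(\varepsilon_u)$ from $|\cdot|_{u-a}$ to $|\cdot|_{u+a}$, and*

$$|H^{-1}\mathbb P_n\psi|_{u-a}=O_p(W_u),\qquad |\hat g-\bar g-H^{-1}\mathbb P_n\psi|_{u-a}=O_p(\varepsilon_uW_u).$$

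*The two terms of $W_u$ bound the contributions of $\psi_C$ and $\psi_H$, respectively.*

*Proof.* Choose the bases $b^k$ nested and write $b=b^K$. By second moments, $(\mathbb P_n-E)bb'$ and $(\mathbb P_n-E)b\phi(D)'$ have Frobenius norm $O_p(\delta)$, and $\delta\to0$. Hence, with probability tending to one, the eigenvalues of $\mathbb P_nbb'$ lie in $[1/2,2]$. Uniformly over $k\le K$ and $h\in\Psi$,

$$\|\hat\Pi_kh(D)-\Pi_kTh\|=O_p(\delta)\|h\|,\tag{A.4}$$

and the same holds in $\|\cdot\|_n$.

For random variables $U,V$ put

$$Q_k(U,V)=\mathbb P_n\big[\hat\Pi_k(U-\Pi_kU)\cdot\hat\Pi_k(V-\Pi_kV)\big].$$

Since $\hat\Pi_k$ fixes $B_k$,

$$\mathbb P_n[(\hat\Pi_kU)V]=\mathbb P_n[U\,\Pi_kV+V\,\Pi_kU-\Pi_kU\,\Pi_kV]+Q_k(U,V).$$

Take $U=h_l(D)$ and subtract this identity at $k_l$ from the one at $K$:

$$\begin{aligned}\mathbb P_n\big[V(\hat\Pi_K-\hat\Pi_{k_l})U\big]={}&\mathbb P_n\big[(\Gamma h_l)(V-\Pi_KV)\big]+\mathbb P_n\big[(U-\Pi_{k_l}U)(\Pi_K-\Pi_{k_l})V\big]\\&+Q_K(U,V)-Q_{k_l}(U,V).\end{aligned}\tag{A.5}$$

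First let $V=f(D)$, with $f\in\Psi$ and $|f|_{u-a}=1$, and let $\|h_l\|=2^{l(u+a)}$. The left side is $\langle\hat Hf,h_l\rangle$, and the first two terms on the right have total mean $\langle Hf,h_l\rangle$. We have

$$\|f\|\le J^{a-u},\qquad \|\Gamma h_l\|\lesssim2^{lu},\qquad \|(\Pi_K-\Pi_{k_l})Tf\|\lesssim2^{-uk_l^+}.$$

So these two terms deviate from their means by $O_p(\delta J^a)$ and $O_p(\delta2^{l(a+u)-uk_l^+})$. By (A.4), the $Q$ terms are $O_p(\delta^2J^{2a})$. These bounds are uniform in $f$, $h_l$ and $l$. Summing over $l$ proves the claim on $\hat H-H$.

Next let $V=e$. Then (A.5) gives $\hat H(\hat g-\bar g)=\mathbb P_n\psi+Q$, where $Q\in\Psi$ collects the last two terms. On the eigenvalue event,

$$|Q_k(U,e)|\le2\,|\mathbb P_nb^k(U-\Pi_kU)|\;|\mathbb P_nb^k(e-\Pi_ke)| .$$

For $U=\phi_j(D)$, each of the two sample means has second moment $O(N/n)$. By Cauchy–Schwarz, the resulting bound on the level-$l$ component of $Q$ has expectation $O(2^{l/2}N/n)$. Therefore

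$$|Q|_{u+a}=O_p(J^{u+a+1/2}N/n)=O_p(\varepsilon_uW_u).$$

For $j$ in level $l$, $E\psi_C(\phi_j)^2\lesssim4^{-la}$ and $E\psi_H(\phi_j)^2\lesssim\varrho_l^2$. Summing over $j$ bounds $|\mathbb P_n\psi_C|_{u+a}$ and $|\mathbb P_n\psi_H|_{u+a}$ in probability by the two terms of $W_u$. Lemma 1(a) and a Neumann series for $\hat H^{-1}$ complete the proof. ∎

Let $v=(H^*)^{-1}\phi(x)$ and $\hat v=(\hat H^*)^{-1}\phi(x)$, regarded as elements of $\Psi$. Put $q=\Gamma v$ and $\sigma=\|q(e-\bar m)\|$. Lemma 2 and (A.1) give

$$\hat g(x)-\bar g(x)=\mathbb P_n\psi(v)+O_p(J^{a-u+1/2}\varepsilon_uW_u).\tag{A.6}$$

Under (2.3), $J^{1/2}\varepsilon_0\lesssim L^{d+1}J^{-1/2}\to0$.

**Lemma 3.** *Under (2.3), the following hold for either estimator, uniformly in $x$.*

*(a) $\|q\|\asymp|v|_{-a}\asymp J^{a+1/2}$ and $\|v_l\|\lesssim L^{1/2}2^{l(2a+1/2)}$. Under Assumption 3, $\sigma\asymp J^{a+1/2}$.*

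*(b) $|\hat g-\bar g|_{-a}=O_p(J^{a+1/2}/\sqrt n)$, $\ \|\hat m-\bar m\|_\infty=o_p(1)$, and $|\hat v-v|_{-a}+\|\hat q-q\|=O_p(\varepsilon_0J^{a+1/2})$.*

*(c) Both $\hat\sigma-\sigma$ and $\hat\sigma_C-\|qe\|$ are $J^{a+1/2}\{o_p(1)+O_p(\|\hat g-\bar g\|_\infty)\}$.*

*Proof.* (a) We have $|\phi(x)|_a\asymp J^{a+1/2}$ and $|\phi(x)|_{-1/2}^2=L+1$. By Lemma 1(a), $H^*$ is an isomorphism from $|\cdot|_{-a}$ to $|\cdot|_a$ with uniform constants, and $\|\Gamma h\|\asymp|h|_{-a}$. This proves the first claim. The adjoint of the bound on $H^{-1}$ at $u=a+1/2$ gives $|v|_{-2a-1/2}\lesssim L^{1/2}$, which proves the second. Under Assumption 3, $E[(e-\bar m)^2|Z]$ is bounded above, and bounded below by $c\operatorname{Var}(\nu)$.

(b) The first claim is Lemma 2 with $u=0$ and $\varrho_l\lesssim1$. Next,

$$\hat m-\bar m=\hat\Pi_K(e-\bar m)-\hat\Pi_K(\hat g-\bar g)(D).$$

By (A.4), its norm is $O_p(\sqrt{N/n}+J^{a+1/2}/\sqrt n)$. This still tends to zero when multiplied by $\sqrt N$, so (A.1) applies. The bound on $\hat v-v$ follows from that on $\hat H-H$. Finally $\hat q=\sum_l(\hat\Pi_K-\hat\Pi_{k_l})\hat v_l(D)$, so (A.4) gives $\|\hat q-\Gamma\hat v\|=O_p(L\delta J^a)|\hat v|_{-a}$.

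(c) Since $E[e^4|Z]\lesssim1$, the matrices $(\mathbb P_n-E)bb'e^2$ and $(\mathbb P_n-E)bb'(e-\bar m)^2$ are $O_p(\delta)$. Hence $\|fe\|_n^2=\|fe\|^2+O_p(\delta)\|f\|^2$ uniformly over $f\in B_K$, and likewise with $e-\bar m$ in place of $e$. Apply this to $f=\hat q$ and use (b). Replacing $e$ by $\hat e$ and $\bar m$ by $\hat m$ changes the norm by at most $\|\hat q\|_n(\|\hat g-\bar g\|_\infty+\|\hat m-\bar m\|_\infty)$. ∎

### Proposition 1

*Proof.* For 2SLS, $H=\Gamma^*\Gamma$ and $\psi_H(v)=v(D)\bar m$. By Lemma 3(a),

$$J^{2a+1}\asymp\|q\|^2=\langle v,\phi(x)\rangle\lesssim J^{1/2}\|v\|,\qquad \|v\|\le J^a|v|_{-a}\lesssim J^{2a+1/2}.$$

So $\|v\|\asymp J^{2a+1/2}$. Assumption 3 gives $E[v(D)^2|Z]\ge c\|v\|^2$. Also $\bar m$ is bounded and $\|\bar m\|\to\|m\|>0$. Thus $\sigma_n:=\|v(D)\bar m\|\asymp J^{2a+1/2}$, whereas $\|\psi_C(v)\|\lesssim J^{a+1/2}$.

Since $|v(D)\bar m|\lesssim J^{1/2}\sigma_n$ and $J/n\to0$, Lindeberg's theorem applies to $\mathbb P_n\psi_H(v)$, and $\|v(D)\bar m\|_n/\sigma_n\to1$ in probability. With $u=0$ we have $W_0\lesssim J^{a+1/2}/\sqrt n$, so the remainder in (A.6) is $O_p(J^{1/2}\varepsilon_0)\sigma_n/\sqrt n$. This proves asymptotic normality. Lemma 1(c) gives $\bar g(x)\to g(x)$.

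By (A.1) and Lemma 3(b), $\|\hat g-\bar g\|_\infty=O_p(J^{2a+1}/\sqrt n)=o_p(J^a)$. Lemma 3(c) then shows that $\hat\sigma_C$ and $\hat\sigma$ are $o_p(\sigma_n)$. Moreover $\|\hat v-v\|_\infty=O_p(J^{1/2}\varepsilon_0)\sigma_n$ and $\|\hat m-\bar m\|_\infty=o_p(1)$, so $\|\hat v(D)\hat m\|_n/\sigma_n\to1$ in probability. This norm differs from $\hat\sigma_{MR}$ by at most $\hat\sigma$.

The conventional interval has length $o_p(\sigma_n/\sqrt n)$. The distribution function of its standardized center converges uniformly to a continuous limit, so its coverage of any nonrandom sequence tends to zero. ∎

### Proposition 2

*Proof.* (a) Here $J^{-s}\asymp R_n$ and $J_0=J^{s/p}\asymp R_n^{-1/p}$. The two terms in (1.2) give, respectively,

$$J^{a+1/2}/\sqrt n\lesssim R_n,\qquad J_0^{2a+1/2}/\sqrt n\lesssim R_n .$$

By Lemma 1(d), $W_a\lesssim R_n$ and $\varepsilon_a\lesssim L^{1+a}NR_n\asymp L^{1+a+d}J^{d-s}\to0$. Lemma 2 with $u=a$ and Lemma 1(c) prove the claim.

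(b) I use two results from Tsybakov (2009). By his Lemma 2.9, for $l\ge3$ the cube $\{0,1\}^{2^l}$ contains a set consisting of zero and at least $2^{2^l/8}$ other points, with pairwise Hamming distances at least $2^l/8$. For $\theta$ in this set, let $h_\theta=2^{-l/2}\sum_j\theta_j\phi_j$, where $j$ runs over level $l$. Then $\|h_\theta\|\le1$ and $\|h_\theta-h_{\theta'}\|^2\ge1/8$.

By his Theorem 2.5, suppose the targets indexed by this set are $2\rho$-separated, and the Kullback–Leibler divergences of the samples from that at $\theta=0$ are at most a sufficiently small multiple of $2^l$. Then every estimator errs by at least $\rho$, at some $\theta$, with probability bounded away from zero.

For $f(y,x,z)$ with $\int f\,\nu(dy)dx=0$ for each $z$, define

$$dP_f=dP+f\,\nu(dy)\,dx\,P_Z(dz).$$

If $\|f\|_\infty\to0$, Assumption 3 shows that $P_f$ is eventually a probability, with the same law of $Z$ and with $dP_f/dP\to1$ uniformly. It satisfies Assumption 1 with constant $2C$. Its divergence from $P$ is at most the chi-squared divergence, which is at most $c^{-1}\int f^2\,d\nu\,dx\,dP_Z$. Let $\kappa>0$ be a small constant.

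*First term of $R_n$.* Choose a bounded $\zeta$ with $\int\zeta\,d\nu=0$ and $\int y\zeta\,d\nu=1$, and take $f=\kappa2^{-ls}\zeta(y)Th_\theta(z)$. Then $\|f\|_\infty\lesssim2^{l(1/2-s)}\to0$. The operator $T$ is unchanged, while $r$ and $g$ increase by $\kappa2^{-ls}Th_\theta$ and $\kappa2^{-ls}h_\theta$. So $P_f\in\mathcal P(2C)$. The sample divergence is $O(n\kappa^22^{-2l(s+a)})$, which is $O(\kappa^22^l)$ for $2^l\asymp n^{1/(2s+2a+1)}$. The separation is of order $2^{-ls}$.

*Second term of $R_n$.* Fix $k$ such that $w=\Pi_km\ne0$. The function $w$ is bounded and has finite $\|\cdot\|_u$ norm for every $u$. Take

$$f=w(z)\chi_\theta(x),\qquad \chi_\theta=\kappa2^{-l(p+2a)}h_\theta .$$

Again $\|f\|_\infty\to0$. Now $r$ is unchanged and $T_\theta h=Th+w\langle\chi_\theta,h\rangle$. For $|u|\le p+a$, the perturbation has norm $\|w\|_u|\chi_\theta|_{a-u}=O(\kappa)$ from $|\cdot|_{u-a}$ to $\|\cdot\|_u$. For small $\kappa$, Assumption 2 therefore holds with constant $2C$, part (iii) by a Neumann series. In particular the new estimands $g_\theta$ are bounded in norm.

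Put $\Delta=g_\theta-g$. The new residual is $m_\theta=m-T\Delta-w\langle\chi_\theta,g_\theta\rangle$, and $\|m_\theta\|\le\|r\|$. The normal equation $T_\theta^*m_\theta=0$ reads

$$A\Delta=\langle w,m_\theta\rangle\chi_\theta-\langle\chi_\theta,g_\theta\rangle T^*w .$$

In $|\cdot|_{2a}$, the first term is $O(2^{-lp})$ and the second is $O(2^{-l(p+2a)})$. Hence $\|\Delta\|\to0$, and so $\langle w,m_\theta\rangle\to\|w\|^2$, uniformly in $\theta$. It follows that

$$\|g_\theta-g_{\theta'}\|\gtrsim|A(g_\theta-g_{\theta'})|_{2a}=\|w\|^2|\chi_\theta-\chi_{\theta'}|_{2a}+o(2^{-lp})\gtrsim\kappa2^{-lp}.$$

The sample divergence is $O(n\kappa^22^{-2l(p+2a)})$, which is $O(\kappa^22^l)$ for $2^l\asymp n^{1/(2p+4a+1)}$. The larger of the two separations is of order $R_n$. ∎

### Proposition 3

*Proof.* (a) The upper bound in (2.4) is equivalent to $(1-1/\gamma)(2a+1/2)<a+1/2$. By Lemma 1(d), for some $\eta>0$,

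$$\sum_l2^{l(2a+1/2)}\varrho_l\lesssim J^{a+1/2-\eta}.\tag{A.7}$$

Thus $W_a\lesssim J^{a+1/2}/\sqrt n$. Also $J_0^{2a}\le J^{a+1/2}J_0^{-1/2}$, so (2.3) gives $J^{1/2}\varepsilon_a\lesssim L^{1+a+d}J_0^{-1/2}\to0$. The remainder in (A.6) with $u=a$ is therefore $o_p(\sigma/\sqrt n)$.

By Lemma 3(a) and (A.7),

$$\|\psi_H(v)\|\lesssim\sum_l\|v_l\|\varrho_l\lesssim L^{1/2}J^{a+1/2-\eta}=o(\sigma).$$

The bias is $O(J^{1/2-s})=o(\sigma/\sqrt n)$ by Lemma 1(c) and $n=o(J^{2s+2a})$. Hence

$$\hat g(x)-g(x)=\mathbb P_n[q(e-\bar m)]+o_p(\sigma/\sqrt n).\tag{A.8}$$

Since $E[q^4(e-\bar m)^4]\lesssim N\sigma^4$ and $N/n\to0$, Lyapunov's theorem applies. Finally $\|\hat g-\bar g\|_\infty=O_p(J^{1/2}W_a)=o_p(1)$, so $\hat\sigma/\sigma\to1$ in probability by Lemma 3(c).

(b) The outcome $Y-m(Z)$ satisfies Assumptions 1 and 2 with a larger constant. Its estimand is $g$ and its residual is zero. Mark the corresponding 2SLS quantities by the superscript $o$. By Lemma 1(c) and (A.1),

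$$\|\bar m^o\|_\infty=\|\Pi_KT(g-\bar g^o)\|_\infty\lesssim N^{1/2}J^{-t}=o(J^{-a}).$$

So $W_0^o\lesssim\sqrt{J/n}$ and $\|\psi_H^o(v^o)\|=o(J^{a+1/2})$. Equation (A.6) with $u=0$ and Lemma 1(c) now give (A.8) for $\hat g^{\,o}$, with leading term $\mathbb P_n[q^o(e^o-\bar m^o)]$.

By Lemma 1(a), both $\Gamma$ and $\Gamma^o$ are within $o(1)$ of $T$, and both $H$ and $H^o$ are within $o(1)$ of $A_L$, in the norms stated there. Hence $\|q-q^o\|=o(\sigma)$. By Lemma 1(c), $(e-\bar m)-(e^o-\bar m^o)\to0$ uniformly. The difference of the two leading terms thus has mean zero and variance $o(\sigma^2/n)$.

(c) By Lemma 1(b),

$$\|qe\|^2=\sigma^2+E[q^2\bar m^2]+2E\big[q^2\bar m(E[e|Z]-\bar m)\big]\ge\{1-o(1)\}\sigma^2 .$$

Apply Lemma 3(c). ∎

### Proposition 4

*Proof.* The slope $\gamma=2$ satisfies (2.4). Let $S_L^2=n^{-1}\int\sigma^2(x)dx\asymp2^{L(2a+1)}/n$. Let $\bar L$ be the largest $L$ with $2^{L(2a+2d+2)}\le C_1n$, where the constant $C_1$ is large enough that $S_{\bar L}>2\cdot2^{-\bar L(d+1/2)}$. Condition (2.3) holds throughout $L_-\le L\le\bar L$.

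I first make Lemmas 2 and 3 simultaneous over this range. For each $L$, their stochastic bounds follow from Markov's inequality applied to a fixed number of statistics. These are the four centered moment matrices, the bound on $Q$, the vector $\mathbb P_nb(e-\bar m)$, and the norms of $\mathbb P_n\psi_C$ and $\mathbb P_n\psi_H$. Multiply each bound by $L^2$. The probability that any of them fails, for any $L$ in the range, is $O(\sum_{L\ge L_-}L^{-2})\to0$.

The quantities $\delta$, $\varepsilon_0$ and $\varepsilon_a$, the relative size of $\psi_H$ in (A.7), and the bounds on $\|\hat g-\bar g\|_\infty$ and $\|\hat m-\bar m\|_\infty$ are all at most a constant times a negative power of $J$. They remain negligible after multiplication by powers of $L$. So, with probability tending to one and uniformly over the range,

$$\hat S_L=\{1+o(1)\}S_L,\qquad \|\hat g^{(L)}-\bar g-\mathbb P_n\xi\|=o(S_L),\qquad \xi=H^{-1}\psi_C .$$

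Let $\Sigma$ be the covariance matrix of $\xi$, so that $\operatorname{tr}\Sigma=nS_L^2$. For $h\in\Psi$,

$$\langle\xi,h\rangle=\big(\Gamma(H^*)^{-1}h\big)(e-\bar m),\qquad \|\Gamma(H^*)^{-1}h\|\lesssim J^a\|h\| .$$

Thus the largest eigenvalue of $\Sigma$ is $O(J^{2a})$, and the Euclidean norm satisfies $|\xi|\lesssim N^{1/2}J^a|e-\bar m|$. Consequently

$$E|\mathbb P_n\xi|^2=S_L^2,\qquad \operatorname{Var}|\mathbb P_n\xi|^2\le\frac{2\operatorname{tr}\Sigma^2}{n^2}+\frac{E|\xi|^4}{n^3}\lesssim\frac{S_L^4}{J}.$$

By Chebyshev's inequality and a union bound, with probability tending to one, $\|\hat g^{(L)}-\bar g\|\le\tfrac32S_L$ for all $L$ in the range.

By Lemma 1(c), there is $L^*$ with $2^{L^*}\asymp n^{1/(2s+2a+1)}$ such that $\|\bar g-g\|\le S_L/2$ for $L^*\le L\le\bar L$. On the events above, $L_+\le\bar L$. Also $L_-\le L^*<L_+$, because for $L\le L^*$,

$$S_L2^{L(d+1/2)}\lesssim2^{L^*(d+1/2-s)}\to0 .$$

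For $L^*\le L\le L_+$ we have $\|\hat g^{(L)}-g\|\le2S_L\le3\hat S_L$, so $\hat L\le L^*$. Therefore

$$\|\hat g^{(\hat L)}-g\|\le3(\hat S_{\hat L}+\hat S_{L^*})+2S_{L^*}\lesssim S_{L^*}\asymp n^{-s/(2s+2a+1)} .\qquad∎$$
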